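\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks,citecolor=black,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathcal{R}_Z}
\newcommand{\FC}{\mathcal{F}^k_{\mathrm{CCP}}}
\newcommand{\FN}{\mathcal{F}^k_{\mathrm{NCP}}}
\newcommand{\GC}{\mathcal{G}^k_{\mathrm{CCP}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}

\title{Controlling the Activations Suffices:\\ Complexity of Polynomial Nets without Products of Norms}
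\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known norm-based generalization bounds for Polynomial Nets of degree $k$ are proportional to a product of $k$ weight norms. For the Coupled CP-Decomposition (CCP) model, we replace this product by the largest value $\Lambda$ that a hidden unit takes on the input cube, which can be smaller by a factor of $k^{k/2}$. For $n$ inputs in dimension $d$, any width, and output weights of $\ell_1$-norm at most $\mu$, the Rademacher complexity is $O(\mu\Lambda k^{3/2}\log^2k\,\sqrt{\log d/n})$. We prove that the exponent $3/2$ is optimal. The result is one member of a family of bounds, computable in a forward pass, that also contains the earlier bound up to a constant. In addition, we determine the worst-case complexity of the norm-constrained CCP and Nested CCP (NCP) classes up to absolute constants, for all $n$, $d$ and $k$.
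\end{abstract}

\section{Introduction}

Polynomial Nets (PNs) obtain their nonlinearity from Hadamard products instead of activation functions \citep{chrysos2020}. Their basic generalization guarantee is due to \citet[Theorems 1 and 3]{zhu}. For CCP and NCP models of degree $k$ and $n$ inputs in $[-1,1]^d$, it bounds the Rademacher complexity by
\begin{equation}\label{eq:old}
2\mu\lambda\sqrt{\frac{2k\log d}{n}}\,.
\end{equation}
Here $\mu$ bounds the $\ell_1$-norm of the output weights. In the CCP model, $\lambda$ bounds the product of the $\ell_1$-norms of the $k$ weight vectors of each hidden unit. To our knowledge \eqref{eq:old} has not been improved. The survey of \citet{survey} asks whether tighter bounds could lead to new regularizers.

Most of the dependence on the degree is hidden in $\lambda$. A hidden unit attains the product of its norms only if one input maximizes all of its $k$ factors at once. When the weight vectors point in different directions, no input comes close. For Gaussian weights in high dimension, the product overestimates every activation by a factor of at least about $(2k/\pi)^{k/2}$. The bound \eqref{eq:old} then becomes informative only for super-exponentially many samples.

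Is this loss necessary? Boundedness alone does not give polynomials a complexity that is logarithmic in $d$, even at a fixed degree (Proposition~\ref{prop:ncp}). We show that it does for products of linear forms, at a cost that is only polynomial in $k$. Our contributions are the following.

\textbf{Rademacher Complexity Bounds.} For the CCP model we replace $\lambda$ by the true maximum of the hidden activations, at the cost of a factor $O(k\log^2k)$ (Theorem~\ref{thm:main}). Consequently, the true Lipschitz constant of the hidden layer controls generalization (Corollary~\ref{cor}).

\textbf{Lower Bounds.} The resulting exponent $3/2$ of the degree cannot be lowered, even for a single hidden unit (Theorem~\ref{thm:lower}). For the original norm-constrained CCP and NCP classes, the correct replacement for $k\log d$ in \eqref{eq:old} is $k\log(1+d/k)$, which stays bounded as $k$ grows (Theorem~\ref{thm:sharp}).

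\textbf{Computable complexity measures.} Theorem~\ref{thm:tau} gives a one-parameter family of bounds that can be evaluated at the cost of a forward pass. One choice of the parameter gives \eqref{eq:old} up to a constant, and another implies Theorem~\ref{thm:main}.

\section{Rademacher Complexity bounds for Polynomial Nets}

\paragraph{Notation.} We write $\circ$, $\bullet$ and $\otimes$ for the Hadamard, face-splitting (row-wise Kronecker) and Kronecker products. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row and $\|\cdot\|_2$ is the spectral norm. The letter $C$ denotes a positive absolute constant that may change between occurrences; numbered constants are fixed.

\paragraph{Assumption on the inputs.} Throughout, $d\ge2$, $Q=[-1,1]^d$, and $Z=(\bz_1,\dots,\bz_n)$ is a sample from $Q$, possibly with repetitions. For a scalar or vector-valued map $h$ we put $\|h\|_Q=\max_{\bz\in Q}\|h(\bz)\|_\infty$. For a scalar function $f$ we put $\|f\|_Z^2=\frac1n\sum_jf(\bz_j)^2$.

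\begin{definition}[Empirical Rademacher Complexity]
For a class $\mathcal F$ of real functions and independent uniform signs $\sigma_1,\dots,\sigma_n$,
\[
\Rad(\mathcal F)=\E\sup_{f\in\mathcal F}\frac1n\sum_{j=1}^n\sigma_jf(\bz_j)\,.
\]
\end{definition}

\subsection{Coupled CP-Decomposition (CCP model)}

A single-output CCP model of degree $k$ and width $m$ has parameters $\bm U_1,\dots,\bm U_k\in\R^{m\times d}$ and $\bm c\in\R^m$, and computes
\begin{equation}\tag{CCP}
f(\bz)=\ip{\bm c}{h(\bz)},\qquad h(\bz)=\circ_{i=1}^k\bm U_i\bz\,.
\end{equation}
Let $\bu_{i,r}$ be row $r$ of $\bm U_i$. Coordinate $r$ of $h$ is $\prod_i\ip{\bu_{i,r}}{\bz}$, and we call such a product a \emph{unit}. We have
\[
\|h\|_Q\le\max_r\prod_{i=1}^k\|\bu_{i,r}\|_1=\big\|\bullet_{i=1}^k\bm U_i\big\|_\infty\,.
\]
The class in \eqref{eq:old} constrains the right-hand side. We constrain only the left-hand side:
\[
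\FC=\big\{f:\|\bm c\|_1\le\mu,\ \|\bullet_{i=1}^k\bm U_i\|_\infty\le\lambda\big\},\qquad
\GC=\big\{f:\|\bm c\|_1\le\mu,\ \|h\|_Q\le\Lambda\big\}.
\]
All of our theorems hold for every width $m\ge1$. The next two are the main results. They are proved in Appendices~\ref{app:main} and~\ref{app:lower}.

\begin{theorem}\label{thm:main}
For every $k\ge1$ and every sample $Z$ of $n$ points of $Q$,
\[
\Rad(\GC)\le C\mu\Lambda\,k^{3/2}\log^2(2k)\sqrt{\frac{\log d}{n}}\,.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $k\ge3$, $d\ge k^3$ and $n\ge1$, there is a sample $Z$ of $n$ points of $\{-1,1\}^d$ with
\[
\Rad(\GC)\ge\frac{\mu\Lambda}{C}\min\bigg\{1,\ \frac{k^{3/2}e^{-C\sqrt{\log k\,\log\log k}}}{\sqrt n}\bigg\}.
\]
\end{theorem}

Thus, for $k^3\le d\le\exp(k^{o(1)})$, the number of samples needed to bring the worst-case complexity below a small constant times $\mu\Lambda$ is $k^{3+o(1)}$.

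Theorem~\ref{thm:main} follows from a more general bound. For $\tau\in(0,1]$ define
\begin{equation}\label{eq:N}
N_\tau(\bm U)^2=\max_r\frac1n\sum_{j=1}^n\prod_{i=1}^k\Big((1-\tau^2)\ip{\bu_{i,r}}{\bz_j}^2+\tau^2\|\bu_{i,r}\|_1^2\Big).
\end{equation}
As $\tau\to0$, $N_\tau$ tends to the largest root mean square activation on the sample. At the other end, $N_1(\bm U)=\|\bullet_{i=1}^k\bm U_i\|_\infty$.

\begin{theorem}\label{thm:tau}
For every sample $Z$ of $n$ points of $Q$ and every $\tau\in(0,1]$, the CCP models of degree $k$ satisfy
\[
\Rad\big(\{f:\|\bm c\|_1\le\mu,\ N_\tau(\bm U)\le\Lambda\}\big)\le\frac{C\mu\Lambda}{\tau}\sqrt{\frac{k\log d}{n}}\,.
\]
\end{theorem}

The link between $N_\tau$ and $\|h\|_Q$ is an inequality of Markov type for products of linear forms.

\begin{lemma}\label{lem:markov}
There is an absolute constant $C_0\ge3$ such that, with $\tau_k=1/(C_0k\log^2(2k))$, every unit $g=\prod_{i=1}^k\ip{\bu_i}{\cdot}$ satisfies
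\[
\prod_{i=1}^k\Big(\ip{\bu_i}{\bz}^2+\tau_k^2\|\bu_i\|_1^2\Big)\le e\,\|g\|_Q^2\qquad\text{for all }\bz\in Q\,.
\]
\end{lemma}

\paragraph{Proof sketch of Theorem~\ref{thm:main}.} By convexity it is enough to treat one unit. Following Maurey, we replace each weight vector by an average of $q$ random multiples of coordinate vectors. The $k$ errors are independent, so the second moment of the sampled unit is at most $N_{1/\sqrt q}^2$. Lemma~\ref{lem:markov} shows that this stays bounded once $q\ge\tau_k^{-2}$. A unit can therefore be described, to constant accuracy, by about $k\tau_k^{-2}\log d$ bits.

Chaining the sampled units would lose a factor $\log n$. We chain their first-order Taylor expansions instead, whose errors decay like $1/q$ rather than $1/\sqrt q$. Lemma~\ref{lem:markov} itself comes from averaging $\log|g|$ over Cauchy perturbations of $\bz$, which removes all cancellation inside the factors.

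\medskip
Let $\mathrm{Lip}_\infty(h)$ be the least Lipschitz constant of $h$ on $Q$, with the $\ell_\infty$-norm on both sides. The following consequences are proved in Appendix~\ref{app:main}.

\begin{corollary}\label{cor}
Consider the CCP models of degree $k$ with $\|\bm c\|_1\le\mu$.
\begin{enumerate}
\item[(a)] Those with $\mathrm{Lip}_\infty(h)\le K$ have complexity at most $C\mu K\log^2(2k)\sqrt{k\log(d)/n}$.
\item[(b)] Let $2\le p<\infty$ and suppose that $Z$ lies in the unit $\ell_p$-ball. Those with $\|h(\bz)\|_\infty\le\Lambda$ on this ball have complexity at most $C\mu\Lambda k^{3/2}\log^2(2k)\sqrt{\log(dk)/n}$.
\end{enumerate}
\end{corollary}

\subsection{Nested Coupled CP-Decomposition (NCP model)}

The NCP model has parameters $\bm A_i\in\R^{m\times d}$, $\bm S_i\in\R^{m\times m}$ and $\bm s_1,\bm c\in\R^m$, and computes
\begin{equation}\tag{NCP}
\bx_1=(\bm A_1\bz)\circ\bm s_1,\qquad \bx_i=(\bm A_i\bz)\circ(\bm S_i\bx_{i-1}),\qquad f(\bz)=\ip{\bm c}{\bx_k}\,.
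\end{equation}
By the mixed product property, $\bx_k=\Phi_k\bz^{\otimes k}$, where $\Phi_1=\mathrm{diag}(\bm s_1)\bm A_1$ and $\Phi_i=(\bm A_i\bullet\bm S_i)(\bm I\otimes\Phi_{i-1})$. The class in \eqref{eq:old} is $\FN=\{f:\|\bm c\|_1\le\mu,\ \|\Phi_k\|_\infty\le\lambda\}$. We determine its worst-case complexity together with that of $\FC$. The proofs for this subsection are in Appendix~\ref{app:ncp}.

\begin{theorem}\label{thm:sharp}
Let $\mathcal F$ be $\FC$ or $\FN$. For all $k,n\ge1$ and $d\ge2$,
\[
\frac{\mu\lambda}{4}\min\bigg\{1,\sqrt{\frac{k\log(1+d/k)}{n}}\bigg\}
\le\sup_{Z\in Q^n}\Rad(\mathcal F)\le
C\mu\lambda\min\bigg\{1,\sqrt{\frac{k\log(1+d/k)}{n}}\bigg\}.
\]
Moreover, $\Rad(\mathcal F)\le\mu\lambda\sqrt{\frac2n\log\big(2\binom{d+k-1}{k}\big)}$, which is always smaller than \eqref{eq:old}.
\end{theorem}

Under norm constraints the two models therefore have the same complexity. Under activation constraints they differ: Theorem~\ref{thm:main} has no width-free analogue for NCP.

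\begin{proposition}\label{prop:ncp}
Let $k\ge3$. Consider the NCP models of width $m$ with $\|\bm c\|_1\le1$ and $\|\bx_i\|_Q\le1$ for all $i$. For every $n$, their complexity on some sample of size $n$ is at least $\frac13\min\{1,\sqrt{\min(m,d)/n}\}$.
\end{proposition}

\section{Computable bounds and examples}

The quantity \eqref{eq:N} needs only the products $\bm U_i\bz_j$ and the row norms, so it can be used as a penalty during training. It depends on the sample. If the average in \eqref{eq:N} is replaced by a supremum over a fixed set containing the support of the inputs, the resulting class is independent of the sample and Theorem~\ref{thm:tau} still applies to it.

The quantity $\|h\|_Q$ has a simple spectral upper bound.

\begin{lemma}\label{lem:spectral}
Let $g=\prod_{i=1}^k\ip{\bu_i}{\cdot}$ be nonzero, and let $\bm W\in\R^{k\times d}$ have rows $\bu_i/\|\bu_i\|_1$. Then
$\|g\|_Q\le\big(d\|\bm W\|_2^2/k\big)^{k/2}\prod_i\|\bu_i\|_1$.
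\end{lemma}
\begin{proof}
The arithmetic--geometric mean inequality gives $\prod_i(\bm W\bz)_i^2\le(\|\bm W\bz\|_2^2/k)^k$, and $\|\bz\|_2^2\le d$ on $Q$.
\end{proof}

\paragraph{Size of the improvement.} Let $\lambda$ and $\Lambda$ be the smallest values admissible for a given network. If each unit uses $k$ distinct rows of a Hadamard matrix, then $d\|\bm W\|_2^2=1$ and $\Lambda\le k^{-k/2}\lambda$. If the weights are independent standard Gaussians and $d\to\infty$ with $k,m$ fixed, the law of large numbers gives $d\bm W\bm W^\top\to\frac\pi2\bm I$. Hence $\limsup\Lambda/\lambda\le(\pi/(2k))^{k/2}$ almost surely. In both cases Theorem~\ref{thm:main} improves \eqref{eq:old} by a factor of at least $k^{(1/2-o(1))k}$.

Re-parametrizing the network does not remove the exponential gap. For even $k\le d$, the unit $\prod_{i\le k/2}(z_{2i-1}^2-z_{2i}^2)$ has $\Lambda=1$, while its coefficients have $\ell_1$-norm $2^{k/2}$. Every CCP or NCP representation of it therefore has $\mu\lambda\ge2^{k/2}$.

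\paragraph{Limitations.} Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor $k^{o(1)}\sqrt{\log d}$, and we do not claim that Theorem~\ref{thm:main} is tight for $d<k^3$. When $\Lambda$ is close to $\lambda$, Theorem~\ref{thm:sharp} is the better bound. We have not tested \eqref{eq:N} as a regularizer in experiments.

\section{Conclusion}

Bounded activations and bounded output weights suffice for a CCP model to generalize, with a sample size that is polynomial in the degree, logarithmic in the dimension and independent of the width. The optimal exponent of the degree in the Rademacher complexity is $3/2$. The NCP model admits no such bound, although the two models have the same complexity under norm constraints. Finding the exact lower-order factors in Theorem~\ref{thm:main} remains open.

\appendix
\section{Appendix introduction}
\begin{itemize}
\item Appendix~\ref{app:related} discusses earlier work and the origin of our tools.
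\item Appendix~\ref{app:background} states the standard lemmas that we use.
\item Appendix~\ref{app:ccp} proves the upper and lower bounds for CCP models with bounded activations.
\item Appendix~\ref{app:ncp} proves Theorem~\ref{thm:sharp} and Proposition~\ref{prop:ncp}.
\end{itemize}

\section{Related Work}\label{app:related}

\textbf{Rademacher Complexity:} The closest work is \citet{zhu}, who view the model as a linear function of $\bz^{\otimes k}$. Our proof of Theorem~\ref{thm:sharp} starts from their reduction. \citet{pan} treat networks with power activations, and \citet{dubey} treat low-rank polynomial models. All of these bounds contain a product or a power of weight norms. Bounded polynomials on the Boolean cube can be learned from $O_k(\log d)$ uniformly distributed examples \citep{ei}, but the dependence on $k$ is necessarily exponential \citep{eis}. Theorem~\ref{thm:main} concerns a smaller class, holds for all input distributions, and is polynomial in $k$.

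\textbf{Noise stability:} For ordinary neural networks, products of norms can be replaced by measured properties of the trained network, such as its stability to noise \citep{arora,weima,lixu}. Theorem~\ref{thm:tau} follows this idea. Lemma~\ref{lem:markov} shows that for CCP units stability follows from boundedness. The sampling argument is Maurey's \citep{pisier}, which \citet{bft} used for neural networks.

\textbf{Polynomial inequalities:} \citet{harris} proved that the derivative of a $k$-homogeneous polynomial on a real normed space has norm $O(k\log k)$ times that of the polynomial. \citet{rs} studied this problem by potential theory, and our use of the Poisson formula is in that tradition. At $\bz=0$, Lemma~\ref{lem:markov} is a weak form of the known lower bounds for products of linear forms \citep{bst}. We need it at every point of the cube.

\textbf{Lower bounds:} The block construction for Theorem~\ref{thm:sharp} is the usual one for sparse Boolean concepts \citep{littlestone}. Shattering orthogonal points by linear functionals, as in the last step of Theorem~\ref{thm:lower}, is also standard; see \citet{ms} for the general theory. The other classical ingredients of that proof are Chebyshev polynomials and the Euclidean sections of \citet{kashin}.

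\section{Background}\label{app:background}

\begin{lemma}[Standard estimates]\label{lem:std}
\leavevmode
\begin{enumerate}
\item[(a)] If $\|f_a\|_Z\le1$ for $a=1,\dots,M$, then $X=\max_a|\frac1n\sum_j\sigma_jf_a(\bz_j)|$ satisfies $\E X\le\sqrt{2\log(2M)/n}$ and $\E X^2\le C\log(2M)/n$ (Massart's lemma and Hoeffding's inequality).
\item[(b)] A class of indicators of VC dimension $D\ge1$ has complexity at most $C\sqrt{D/n}$ \citep[Section 8.3]{vershynin}.
\item[(c)] For real $a_i$, $\E|\sum_i\sigma_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ \citep{szarek}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Finite unions]\label{lem:union}
If $V_1,\dots,V_M$ are nonempty classes whose members satisfy $\|f\|_Z\le B$, then
$\Rad(\bigcup_aV_a)\le\max_a\Rad(V_a)+CB\sqrt{\log(2M)/n}$.
\end{lemma}
\begin{proof}
The map $\sigma\mapsto\sup_{f\in V_a}\frac1n\sum_j\sigma_jf(\bz_j)$ is convex and $B/\sqrt n$-Lipschitz. By \citet[Theorem 6.10]{blm}, it exceeds its mean by $t$ with probability at most $\exp(-nt^2/(8B^2))$. Take a union bound and integrate over $t$.
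\end{proof}

A class $\mathcal F$ \emph{shatters $\by_1,\dots,\by_N$ with margin $\gamma$} if, for some $\alpha\in\R$ and every $\epsilon\in\{-1,1\}^N$, there is $f\in\mathcal F$ with $\epsilon_a(f(\by_a)-\alpha)\ge\gamma$ for all $a$.

\begin{lemma}[Shattering]\label{lem:shatter}
If $\mathcal F$ shatters $N$ points with margin $\gamma$, then for every $n$ some sample $Z$ of size $n$ from these points has $\Rad(\mathcal F)\ge\frac\gamma2\min\{1,\sqrt{N/n}\}$.
\end{lemma}
\begin{proof}
Use $N'=\min(N,n)$ of the points, each at least $\lfloor n/N'\rfloor\ge n/(2N')$ times. Let $\Sigma_a$ be the sum of the signs on the copies of $\by_a$. Subtracting $\alpha$ from all functions does not change $\Rad$. Choosing $\epsilon_a$ to be the sign of $\Sigma_a$ and using Lemma~\ref{lem:std}(c) gives $\Rad(\mathcal F)\ge\frac\gamma n\sum_a\E|\Sigma_a|\ge\frac\gamma2\sqrt{N'/n}$.
\end{proof}

\begin{lemma}[Orlicz's inequality]\label{lem:orlicz}
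For finitely many $\bm b_i\in\R^d$, there is $\bv\in Q$ with $\sum_i|\ip{\bm b_i}{\bv}|\ge(\frac12\sum_i\|\bm b_i\|_1^2)^{1/2}$.
\end{lemma}
\begin{proof}
The maximum of the left side over $Q$ is at least $\E\|\sum_i\sigma_i\bm b_i\|_1$. By Lemma~\ref{lem:std}(c), this is at least $\sum_{a=1}^d(\frac12\sum_ib_{i,a}^2)^{1/2}$. The triangle inequality in $\ell_2$ finishes the proof.
\end{proof}

\begin{lemma}[\citealp{kashin}]\label{lem:kashin}
There is an absolute constant $\kappa\in(0,1]$ such that, for every $N\ge1$, there are $\bm\theta_1,\dots,\bm\theta_{2N}\in\R^N$ with
\[
\frac1{2N}\sum_a\ip{\bm\theta_a}{\by}^2=\|\by\|_2^2,\qquad
\frac1{2N}\sum_a|\ip{\bm\theta_a}{\by}|\ge\kappa\|\by\|_2\qquad\text{for all }\by\in\R^N.
\]
\end{lemma}

\begin{lemma}[\citealp{talagrand}]\label{lem:embed}
For $0<\varepsilon<1$, every $d$-dimensional subspace of $L_1$ embeds linearly with distortion at most $1+\varepsilon$ in $\ell_1^N$, for some $N\le C\varepsilon^{-2}d\log d$.
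\end{lemma}

\section{Results for the CCP model}\label{app:ccp}

\subsection{Proof of Theorem~\ref{thm:tau}: chaining Taylor expansions}

The quantity $N_\tau$ is absolutely homogeneous in $\bm U_1$. Hence the class in the theorem lies in $\mu\Lambda$ times the convex hull of the symmetric set $\mathcal U$ of single units with $N_\tau\le1$. Taking a convex hull does not change $\Rad$, so it suffices to bound $\Rad(\mathcal U)$.

\paragraph{Step 1: sampling.}
Fix a nonzero $g=\prod_i\ell_i\in\mathcal U$, where $\ell_i=\ip{\bu_i}{\cdot}$. Let $\mathcal E=\{\pm\bm e_1,\dots,\pm\bm e_d\}$. Let $\pi_i$ be the distribution on $\mathcal E$ that gives mass $|u_{i,a}|/\|\bu_i\|_1$ to $\mathrm{sign}(u_{i,a})\bm e_a$. For $x\in\mathcal E$ put $\ell_{i,x}=\|\bu_i\|_1\ip{x}{\cdot}$. If $x\sim\pi_i$, then at each point of $Q$ the variable $\ell_{i,x}$ has mean $\ell_i$ and variance at most $v_i=\|\bu_i\|_1^2-\ell_i^2$.

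The factors in \eqref{eq:N} equal $\ell_i^2+\tau^2v_i$. Expanding their product shows that the nonnegative numbers
\[
p_t=\frac{\tau^{2t}}n\sum_{j=1}^n\ \sum_{S\subseteq[k],\,|S|=t}\ \prod_{i\in S}v_i(\bz_j)\prod_{i\notin S}\ell_i(\bz_j)^2
\]
satisfy $\sum_{t=0}^kp_t\le1$.

For an array of functions $D=(D_0,(D_{i,x})_{i\in[k],x\in\mathcal E})$, define a linear map and a seminorm by
\[
T(D)=D_0+\sum_{i,x}\pi_i(x)D_{i,x},\qquad
\tn D^2=\|D_0\|_Z^2+\sum_{i,x}\pi_i(x)\|D_{i,x}\|_Z^2\,.
\]
Let $F$ be the array with $F_0=g$ and $F_{i,x}=(\ell_{i,x}-\ell_i)\prod_{l\ne i}\ell_l$. Then
\begin{equation}\label{eq:base}
\|g\|_Z^2=p_0\le1,\qquad \tn F^2\le p_0+\tau^{-2}p_1\le\tau^{-2}.
\end{equation}

Let $q$ be a positive integer with $\rho:=1/(q\tau^2)\le1/4$. Independently for each $i$, let $\hat\ell_i$ be the average of $\ell_{i,x}$ over $q$ independent draws $x\sim\pi_i$. The errors $\delta_i=\hat\ell_i-\ell_i$ are independent and centered, and $\E\delta_i^2\le v_i/q$. Let $\hat F$ be the array with
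\[
\hat F_0=\prod_i\hat\ell_i,\qquad \hat F_{i,x}=(\ell_{i,x}-\hat\ell_i)\prod_{l\ne i}\hat\ell_l\,.
\]
Thus $T(\hat F)$ is the first-order Taylor approximation of $g$ around the sampled weights.

\paragraph{Step 2: two error estimates.}
Expanding $\hat\ell_i=\ell_i+\delta_i$ gives
\[
T(\hat F)=\prod_i\hat\ell_i-\sum_i\delta_i\prod_{l\ne i}\hat\ell_l
=\sum_{S\subseteq[k]}(1-|S|)\prod_{i\in S}\delta_i\prod_{i\notin S}\ell_i\,.
\]
The term $S=\emptyset$ is $g$, and the terms with $|S|=1$ vanish. At each input, terms with different $S$ are orthogonal random variables. Since $(t-1)^2\le4^{t-2}$ for integers $t\ge2$,
\begin{equation}\label{eq:err1}
\E\|T(\hat F)-g\|_Z^2\le\sum_{t\ge2}(t-1)^2\rho^tp_t\le\rho^2.
\end{equation}
In the same way, $\E\|\hat F_0-F_0\|_Z^2\le\sum_{t\ge1}\rho^tp_t$. For the other entries,
\[
\hat F_{i,x}-F_{i,x}=(\ell_{i,x}-\ell_i)\Big(\prod_{l\ne i}\hat\ell_l-\prod_{l\ne i}\ell_l\Big)-\delta_i\prod_{l\ne i}\hat\ell_l\,.
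\]
The two terms are orthogonal, because $\delta_i$ is centered and independent of the other errors. Expand their second moments, average over $x\sim\pi_i$, and sum over $i$. The product $\prod_{i\in S}v_i\prod_{i\notin S}\ell_i^2$ with $|S|=t$ then occurs $t$ times in the bound for each term. Its weight is $q^{1-t}$ in the first, where $t\ge2$, and $q^{-t}$ in the second, where $t\ge1$. Therefore
\begin{equation}\label{eq:err2}
\E\tn{\hat F-F}^2\le\sum_{t\ge1}\rho^tp_t+\tau^{-2}\sum_{t\ge2}t\rho^{t-1}p_t+\sum_{t\ge1}t\rho^tp_t\le\frac{4\rho}{\tau^2}\,.
\end{equation}

\paragraph{Step 3: the chain.}
For $s\ge1$ take $q=q_s=4^s\lceil\tau^{-2}\rceil$, so that $\rho\le4^{-s}$. By \eqref{eq:err1}, \eqref{eq:err2} and Markov's inequality, some realization $F^s$ of $\hat F$ satisfies both
\[
\|T(F^s)-g\|_Z\le2\cdot4^{-s},\qquad \tn{F^s-F}\le4\cdot2^{-s}/\tau\,.
\]
By \eqref{eq:base}, both also hold for $s=0$ with $F^0=0$. Put $D^s=F^s-F^{s-1}$. Then $g=\sum_{s\ge1}T(D^s)$ on $Z$, and
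\begin{equation}\label{eq:incr}
\|T(D^s)\|_Z\le B_s:=10\cdot4^{-s},\qquad \tn{D^s}\le A_s:=12\cdot2^{-s}/\tau\,.
\end{equation}

Let $\omega$ be the list of elements of $\mathcal E$ drawn for $F^s$ and $F^{s-1}$. There are at most $(2d)^{2kq_s}$ possible lists. The entries of $D^s$ equal $\prod_i\|\bu_i\|_1$ times functions $\varphi_0,\varphi_{i,x}$ that depend only on $s$ and $\omega$. Let $V_{s,\omega}$ be the class of all functions $f=\beta_0\varphi_0+\sum_{i,x}\beta_{i,x}\varphi_{i,x}$ with real coefficients such that
\[
\|f\|_Z\le B_s,\qquad
\beta_0^2\|\varphi_0\|_Z^2+\sum_{i=1}^k\Big(\sum_{x\in\mathcal E}|\beta_{i,x}|\,\|\varphi_{i,x}\|_Z\Big)^2\le A_s^2\,.
\]
This class depends only on $s$ and $\omega$, and it contains $0$. It also contains $T(D^s)$: take $\beta_0=\prod_i\|\bu_i\|_1$ and $\beta_{i,x}=\beta_0\pi_i(x)$, and apply Jensen's inequality and \eqref{eq:incr}.

\paragraph{Step 4: summation.}
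For $i\ge1$ let $X_i=\max_x|\frac1n\sum_j\sigma_j\varphi_{i,x}(\bz_j)|/\|\varphi_{i,x}\|_Z$, with $0/0=0$. Define $X_0$ from $\varphi_0$ in the same way. By Cauchy--Schwarz and Lemma~\ref{lem:std}(a),
\[
\Rad(V_{s,\omega})\le A_s\,\E\Big(\sum_{i=0}^kX_i^2\Big)^{1/2}\le CA_s\sqrt{\frac{k\log d}n}\,.
\]
Lemma~\ref{lem:union} and $q_s\le2\cdot4^s/\tau^2$ now give
\[
\Rad(\mathcal U)\le\sum_{s\ge1}\Rad\Big(\bigcup_\omega V_{s,\omega}\Big)
\le C\sum_{s\ge1}\big(A_s+B_s\sqrt{q_s}\big)\sqrt{\frac{k\log d}n}
\le\frac C\tau\sqrt{\frac{k\log d}n}\,.
\]
This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:markov}: an inequality for products of linear forms}

If some $\bu_i=0$, both sides vanish. Otherwise normalize $\|g\|_Q=1$. By continuity we may assume that $a_i:=\ip{\bu_i}{\bz}\ne0$ for all $i$.

\paragraph{Step 1: Cauchy averaging.}
Let $\xi_0,\xi_1,\dots$ be independent standard Cauchy variables. For real $a\ne0$ and $b$, the Poisson formula for the half-plane gives
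\begin{equation}\label{eq:poisson}
\E\log|a+b\xi_0|=\tfrac12\log(a^2+b^2),\qquad
\E\,\tfrac12\log(a^2+b^2\xi_0^2)=\log(|a|+|b|)\,.
\end{equation}
Also, $\sum_lb_l\xi_l$ has the same law as $(\sum_l|b_l|)\xi_1$.

Let $\bv_1,\dots,\bv_J\in Q$ and $\theta\in(0,1]$, and put $\by=\bz+\theta\xi_0\sum_{l=1}^J\xi_l\bv_l$. We apply \eqref{eq:poisson} first conditionally on $\xi_0$, and then to $\xi_0$. The positive parts of the logarithms are integrable, so Fubini's theorem applies and
\[
\E\log|\ip{\bu_i}{\by}|=\log\Big(|a_i|+\theta\sum_{l=1}^J|\ip{\bu_i}{\bv_l}|\Big).
\]
By homogeneity, $|g(\by)|\le\|\by\|_\infty^k\le\prod_{l=1}^J(1+\theta|\xi_0\xi_l|)^k$. Summing over $i$ gives
\begin{equation}\label{eq:cauchy}
\prod_{i=1}^k\Big(|a_i|+\theta\sum_{l=1}^J|\ip{\bu_i}{\bv_l}|\Big)\le e^{Jk\psi(\theta)},\qquad \psi(\theta):=\E\log(1+\theta|\xi_0\xi_1|)\,.
\end{equation}

Since $\Pr(|\xi_0|>x)\le1/x$, each $|\xi_l|$ is stochastically dominated by the reciprocal of a uniform variable on $[0,1]$. Hence $\Pr(|\xi_0\xi_1|>x)\le(1+\log x)/x$ for $x\ge1$, and
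\[
\psi(\theta)\le\theta+\theta\int_1^{1/\theta}\frac{1+\log x}{x}\,dx+\int_{1/\theta}^\infty\frac{1+\log x}{x^2}\,dx\le3\theta\log^2(e/\theta)\,.
\]
Take $\theta=\sqrt2e^2\tau_k$. If $C_0$ is large enough, then $\theta\le1$ and $k\psi(\theta)\le1$ for all $k\ge1$. The product in \eqref{eq:cauchy} is then at most $e^J$.

\paragraph{Step 2: grouping the factors.}
Put $x_i=\tau_k\|\bu_i\|_1/|a_i|$. We must show that $g(\bz)^2\prod_i(1+x_i^2)\le e$.

Partition $[k]$ as follows. Each index with $x_i\ge1$ forms a group by itself. The other indices are collected greedily into groups with $1\le\sum x_i^2<2$, which leaves a remainder $G_0$ with $\sum_{i\in G_0}x_i^2<1$. Call the groups $G_1,\dots,G_J$ and put $s_l=(\sum_{i\in G_l}x_i^2)^{1/2}\ge1$. The product $\prod_{i\in G_l}(1+x_i^2)^{1/2}$ is at most $\sqrt2s_l$ for a group of the first kind, and at most $e$ for a group of the second kind. In both cases it is at most $es_l$.

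Lemma~\ref{lem:orlicz}, applied to the vectors $\bu_i/|a_i|$ with $i\in G_l$, gives $\bv_l\in Q$ with
\[
\prod_{i\in G_l}\Big(1+\frac{\theta|\ip{\bu_i}{\bv_l}|}{|a_i|}\Big)
\ge\theta\sum_{i\in G_l}\frac{|\ip{\bu_i}{\bv_l}|}{|a_i|}
\ge\frac{\theta s_l}{\sqrt2\tau_k}=e^2s_l
\ge e\prod_{i\in G_l}(1+x_i^2)^{1/2}.
\]
Using these $\bv_1,\dots,\bv_J$ in \eqref{eq:cauchy} yields
\[
|g(\bz)|\,e^J\prod_{i\notin G_0}(1+x_i^2)^{1/2}\le e^J,
\]
which also holds when $J=0$. Cancel $e^J$, square, and multiply by $\prod_{i\in G_0}(1+x_i^2)\le e$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

Lemma~\ref{lem:markov}, applied to each unit at each sample point, gives $N_{\tau_k}(\bm U)\le\sqrt e\,\|h\|_Q$. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:tau} with $\tau=\tau_k$.

For Corollary~\ref{cor}(a), let $\bz\in Q$ attain $\|h\|_Q$. Comparing $h(\bz)$ with $h((1-\varepsilon)\bz)$ gives $(1-(1-\varepsilon)^k)\|h\|_Q\le\varepsilon K$. Letting $\varepsilon\to0$ gives $\|h\|_Q\le K/k$, and Theorem~\ref{thm:main} applies.

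For (b), let $p'\in(1,2]$ be the conjugate exponent. The space $\ell_{p'}^d$ embeds isometrically in $L_1$ by means of $p'$-stable variables. Lemma~\ref{lem:embed} gives $N\le Ck^2d\log d$ and $\bm M\in\R^{d\times N}$ with
\[
\|\bu\|_{p'}\le\|\bm M^\top\bu\|_1\le(1+1/k)\|\bu\|_{p'}\qquad\text{for all }\bu\in\R^d.
\]
By duality, the unit $\ell_p$-ball $B_p$ satisfies $B_p\subseteq\bm M[-1,1]^N\subseteq(1+1/k)B_p$. Write $\bz_j=\bm M\bz_j'$ with $\bz_j'\in[-1,1]^N$. The CCP model with matrices $\bm U_i\bm M$ has activations at most $(1+1/k)^k\Lambda\le e\Lambda$ in absolute value on $[-1,1]^N$. Apply Theorem~\ref{thm:main} to the points $\bz_j'$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: optimality of the exponent}\label{app:lower}

We construct a unit $G(\bx,\by)$ of degree $R^{1+o(1)}$ that is bounded when $\by\in\R^R$ lies in the Euclidean ball of radius $R$. The input $\bx$ selects a coordinate of $\by$, and $G$ detects a change of size $1$ in that coordinate. Each of the $R$ coordinates can then store $R^2$ labels. The building block is the following lemma, in which $\log0=-\infty$.

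\begin{lemma}\label{lem:bump}
There is an absolute constant $C_1\ge1$ with the following property. For all integers $N,B\ge1$, there is a product $\Psi_N$ of $D_N\le C_1NB^2$ linear forms on $\R\times\R^N$ such that $\Psi_N(b,0)=b^{D_N}$ and, for all $(b,\by)$,
\[
\log|\Psi_N(b,\by)|\le C_1NB^2|b-1|-\frac N4\one\{\|\by\|_2\ge1\}+C_1N\|\by\|_2\one\{\|\by\|_2>B\}\,.
\]
\end{lemma}
\begin{proof}
Take $\kappa$ and $\bm\theta_a$ from Lemma~\ref{lem:kashin}. Put $w=\lceil160/\kappa^4\rceil$ and $p=16wB^2+1$. Since $p$ is odd,
\[
\phi(x):=\frac{\sin(p\arcsin(x/p))}{x}=\prod_{l=1}^{(p-1)/2}\Big(1-\frac{x^2}{\rho_l^2}\Big),\qquad \rho_l=p\sin\frac{\pi l}p\in[2l,\pi l],
\]
and the product defines $\phi$ on all of $\R$. The product formula for $\sinh$ gives
\begin{equation}\label{eq:sinh}
\prod_l\Big(1+\frac{x^2}{\rho_l^2}\Big)\le\prod_{l\ge1}\Big(1+\frac{x^2}{4l^2}\Big)\le e^{\pi|x|/2}.
\end{equation}
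For $|x|\le2$ all factors of $\phi$ lie in $[0,1]$, so $|\phi(x)|\le e^{-x^2/\pi^2}$. For $2\le|x|\le p$ we have $|\phi(x)|\le1/2$. For $|x|>p$, \eqref{eq:sinh} gives $\log|\phi(x)|\le2|x|-\frac1{10}$. In all cases,
\begin{equation}\label{eq:phi}
\log|\phi(x)|\le-\tfrac1{10}\min(x^2,1)+2x^2/p\,.
\end{equation}

Define
\[
\Psi_N(b,\by)=\prod_{a=1}^{2N}\prod_{l=1}^{(p-1)/2}\Big(b^2-\frac{\ip{\bm\theta_a}{\by}^2}{\rho_l^2}\Big)^w.
\]
This is a product of $D_N=32w^2NB^2$ real linear forms. Write $s=\|\by\|_2$. By \eqref{eq:sinh} and $\sum_a|\ip{\bm\theta_a}{\by}|\le2Ns$,
\begin{equation}\label{eq:crude}
\log|\Psi_N(b,\by)|\le D_N\log\max(1,|b|)+\pi wNs\le D_N|b-1|+\pi wNs\,.
\end{equation}
By the Paley--Zygmund inequality, at least a fraction $\kappa^2/4$ of the indices $a$ have $|\ip{\bm\theta_a}{\by}|\ge\kappa s/2$. So the average of $\min(\ip{\bm\theta_a}{\by}^2,1)$ is at least $\frac{\kappa^4}{16}\min(s^2,1)$. For $s\le2B$, \eqref{eq:phi} then gives
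\begin{equation}\label{eq:decay}
\log|\Psi_N(1,\by)|\le-2N\min(s^2,1)+\frac{Ns^2}{4B^2}\le-N\min(s^2,1)\,.
\end{equation}

Take $C_1=32w^2+2(\pi w+1)$. There are three cases.
\begin{itemize}
\item If $s>B$, use \eqref{eq:crude} and $\pi wNs+N/4\le(\pi w+1)Ns$.
\item If $s\le B$ and $|b-1|\ge\frac12$, use \eqref{eq:crude} and $\pi wNs+N/4\le2(\pi w+1)NB^2|b-1|$.
\item If $s\le B$ and $|b-1|<\frac12$, then $\Psi_N(b,\by)=b^{D_N}\Psi_N(1,\by/b)$ and $2s/3\le s/b\le2B$. By \eqref{eq:decay}, $\log|\Psi_N(b,\by)|\le D_N|b-1|-N\min(4s^2/9,1)$.
\end{itemize}
Each case gives the stated inequality.
\end{proof}

We now combine these blocks along a binary tree, so that the growth of a block is offset by the decay of a larger one.

\begin{lemma}\label{lem:selector}
There is an absolute constant $C_2\ge1$ with the following property. Let $L\ge1$ and $R=2^L$, and index the coordinates of $\R^R$ by $t\in\{-1,1\}^L$. There is a unit $G$ on $\R^{L+1}\times\R^R$, of degree at most $R\exp(C_2\sqrt{L\log(L+1)})$, such that:
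\begin{enumerate}
\item[(i)] $|G(\bx,\by)|\le1$ whenever $\|\bx\|_\infty\le1$ and $\|\by\|_2\le R$;
\item[(ii)] $G((1,t),0)=1$ and $|G((1,t),\bm e_t)|\le e^{-1/8}$ for every $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Put
\[
\nu=\big\lceil\sqrt{L\log(L+1)}\,\big\rceil,\qquad B=2^\nu,\qquad K=\lceil16C_1(L+1)\rceil,\qquad M_j=K^{\lfloor j/\nu\rfloor}.
\]
For $0\le J\le L$ these multiplicities satisfy
\begin{equation}\label{eq:mult}
\sum_{0\le j\le J-\nu}M_j\le\frac{(L+1)M_J}{K}\le\frac{M_J}{16C_1}\,.
\end{equation}
Let $P$ be the least even integer with $P\ge2C_1B^2(2L+1)R\sum_{j=0}^LM_j$.

A \emph{block of level $j$}, for $0\le j\le L$, is a set $I\subseteq\{-1,1\}^L$ obtained by fixing the coordinates $l>j$ to given signs $I_l$. There are $2^{L-j}$ such blocks, each of size $2^j$. For $\bx=(x_0,\dots,x_L)$ put
\[
b_I(\bx)=2^jx_0+R\sum_{l>j}(x_0-I_lx_l)\,.
\]
Let $\by_I$ be the restriction of $\by$ to $I$. With $\Psi_N$ from Lemma~\ref{lem:bump} for this $B$, define
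\[
G(\bx,\by)=A^{-1}(x_0x_1\cdots x_L)^P\prod_{j=0}^L\ \prod_{I\text{ of level }j}\Psi_{2^j}\big(b_I(\bx),\by_I\big)^{M_j},
\]
where $A=\prod_j\prod_Ib_I(1,t)^{M_jD_{2^j}}>0$. This number does not depend on $t$, because flipping a sign of $t$ permutes the values $b_I(1,t)$ within each level. Since $P$ is even, $G((1,t),0)=1$.

The degree of $G$ is at most $(L+1)P+C_1RB^2\sum_jM_j\le CL^3\,4^\nu K^{L/\nu}R$. By the choice of $\nu$, this has the required form.

\emph{Upper bound.} Let $\|\bx\|_\infty\le1$ and $\|\by\|_2\le R$. Since $G$ is homogeneous, we may assume $x_0\ge0$. Let $t$ be a sign vector of $(x_1,\dots,x_L)$, and put
\[
\eta=\|\bx-(1,t)\|_\infty=1-\min_{0\le l\le L}|x_l|,\qquad \beta_I=b_I(1,t)\,.
\]
Then $\beta_I=|I|$ if $t\in I$, and $\beta_I>R$ otherwise. Also $|b_I(\bx)-\beta_I|\le(2L+1)R\eta$. By the definition of $A$ and the homogeneity of $\Psi_N$,
\[
\log|G(\bx,\by)|\le-P\eta+\sum_{j=0}^LM_j\sum_{I\text{ of level }j}\log\Big|\Psi_{2^j}\Big(\frac{b_I(\bx)}{\beta_I},\frac{\by_I}{\beta_I}\Big)\Big|\,.
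\]
Apply Lemma~\ref{lem:bump} to each summand. At every level $\sum_I|I|/\beta_I\le2$, so the terms involving $|b-1|$ add up to at most $P\eta$. The other two terms vanish when $t\notin I$, because then $\|\by_I\|_2/\beta_I<1$.

Let $s_j=\|\by_I\|_2$, where $I$ is the block of level $j$ that contains $t$. Then $|y_t|=s_0\le s_1\le\dots\le s_L\le2^L$, and we have shown that
\[
\log|G(\bx,\by)|\le\sum_{j=0}^LM_j\Big(-2^{j-2}\one\{s_j\ge2^j\}+C_1s_j\one\{s_j>2^{j+\nu}\}\Big).
\]
If $s_j<2^j$ for all $j$, the right side is zero. Otherwise let $J$ be the largest index with $s_J\ge2^J$. Then $s_J<2^{J+1}$: this is clear if $J=L$, and otherwise $s_J\le s_{J+1}<2^{J+1}$. A positive term requires $j\le J$ and $2^{j+\nu}<s_j<2^{J+1}$, hence $j\le J-\nu$. By \eqref{eq:mult},
\[
\log|G(\bx,\by)|\le-M_J2^{J-2}+C_12^{J+1}\sum_{j\le J-\nu}M_j\le-M_J2^{J-3}\le-\frac18\,.
\]
This proves (i). At $((1,t),\bm e_t)$ we have $s_0=1$, so the last bound applies and completes (ii).
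\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling, take $\mu=\Lambda=1$. For $k$ below an absolute constant, the claim follows from Lemma~\ref{lem:shatter}, since $\pm z_1^k$ shatter one point with margin $1$. Otherwise let $L\ge1$ be the largest integer with $2^L\exp(C_2\sqrt{L\log(L+1)})\le k$. Then $R=2^L$ satisfies
\[
ke^{-C\sqrt{\log k\,\log\log k}}\le R\le k/2,\qquad L+1+R^3\le k^3\le d\,.
\]
Write an input as $(\bx,\bm\zeta)\in\R^{L+1}\times\R^{R^3}$. The remaining coordinates are unused and are set to $1$ in the sample.

Index the rows of a Hadamard matrix of order $R^3$ as $\bm H_{t,a}$, with $t\in\{-1,1\}^L$ and $a\in[R^2]$. For a set $W$ of such pairs, define a linear map $\Delta_W:\R^{R^3}\to\R^R$ by
\[
(\Delta_W\bm\zeta)_t=R^{-3}\sum_{a:(t,a)\in W}\ip{\bm H_{t,a}}{\bm\zeta}\,.
\]
If $\|\bm\zeta\|_\infty\le1$, then Cauchy--Schwarz and orthogonality give
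\[
\|\Delta_W\bm\zeta\|_2^2\le R^{-4}\sum_{t,a}\ip{\bm H_{t,a}}{\bm\zeta}^2=R^{-1}\|\bm\zeta\|_2^2\le R^2.
\]
By Lemma~\ref{lem:selector}(i), $g_W(\bx,\bm\zeta)=x_0^{k-\deg G}\,G(\bx,\Delta_W\bm\zeta)$ is a unit of degree $k$ with $\|g_W\|_Q\le1$.

Consider the $R^3$ points $((1,t),\bm H_{t,a})$. The vector $\Delta_W\bm H_{t,a}$ equals $\bm e_t$ if $(t,a)\in W$, and $0$ otherwise. By Lemma~\ref{lem:selector}(ii), $g_W$ is at most $e^{-1/8}$ on the points indexed by $W$ and equals $1$ on the others. So $\GC$ shatters $R^3$ points with margin $(1-e^{-1/8})/2$, and Lemma~\ref{lem:shatter} gives the theorem.
\end{proof}

\section{Results for the norm-constrained classes and the NCP model}\label{app:ncp}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Upper bound.}
In both models $f(\bz)=\ip{\bm c}{\Phi\bz^{\otimes k}}$ with $\|\Phi\|_\infty\le\lambda$, where $\Phi=\bullet_{i=1}^k\bm U_i$ or $\Phi=\Phi_k$. Hence $\mathcal F$ lies in $\mu\lambda$ times the convex hull of the set $\mathcal M$ of signed monomials $\pm\bz^\alpha$ of degree $k$. Clearly $\Rad(\mathcal M)\le1$.

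There are $\binom{d+k-1}{k}$ monomials, so Lemma~\ref{lem:std}(a) gives the explicit bound. It is smaller than \eqref{eq:old} because $\log(2\binom{d+k-1}k)\le\log(2d^k)\le2k\log d$. Since $\binom{d+k-1}k\le e^k(1+d/k)^k$, it also gives the claimed rate when $k\le d$.

For $k>d$ we have $k\log(1+d/k)\ge d\log2$, so it suffices to prove $\Rad(\mathcal M)\le C\sqrt{d/n}$. By continuity in $Z$, assume that no sample point has a zero coordinate. Split $\mathcal M$ into at most $2^{d+1}$ classes according to the leading sign and the parities of $\alpha_1,\dots,\alpha_d$. Within one class, the sign at each $\bz_j$ is fixed and can be absorbed into $\sigma_j$. With $\by(\bz)=(\log|z_1|,\dots,\log|z_d|)$,
\[
|\bz^\alpha|=\int_0^1\one\{\ip{\alpha}{\by(\bz)}>\log s\}\,ds\,.
\]
So each class has complexity at most that of the halfspaces of $\R^d$ on the points $\by(\bz_j)$. Halfspaces have VC dimension $d+1$. Lemmas~\ref{lem:std}(b) and~\ref{lem:union} now give $\Rad(\mathcal M)\le C\sqrt{d/n}$.

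\paragraph{Lower bound.}
Both classes contain $\mu\lambda\bz^\alpha$ for every monomial of degree $k$, already at width one. Put $s=\min(k,d-1)$ and $p=\lfloor\log_2(1+(d-1)/s)\rfloor\ge1$, so that $s(2^p-1)\le d-1$.

Take $sp$ points, divided into $s$ groups of size $p$. To each nonempty subset of each group assign a separate coordinate, other than the first. This coordinate equals $-1$ on the points of the subset and $1$ on all other points. All unassigned coordinates equal $1$. Every sign pattern on the $sp$ points is then a product of at most $s\le k$ coordinates, and multiplying by a power of $z_1$ makes the degree exactly $k$. Hence the points are shattered with margin $\mu\lambda$.

If $s=k$, then $sp\ge\frac k2\log(1+\frac d{2k})\ge\frac k4\log(1+\frac dk)$. If $s=d-1$, then $sp\ge\frac d2\ge\frac k2\log(1+\frac dk)$. Lemma~\ref{lem:shatter} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:ncp}}

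Let $N$ be the largest power of two with $N\le\min(m,d)$. Let $\by_1,\dots,\by_N\in Q$ be the rows of a Hadamard matrix of order $N$ whose first column consists of ones, padded with zeros. Fix $\epsilon\in\{-1,1\}^N$ and choose the following parameters, with all unspecified entries zero.
\begin{itemize}
\item $\bm A_1=\bm A_2$ has rows $\by_a/N$, and $\bm s_1$ is the all-ones vector.
\item For $i\ge3$, the first row of $\bm A_i$ is $\bm e_1^\top$.
\item The first row of $\bm S_3$ is $\epsilon^\top$, every other $\bm S_i$ is the identity, and $\bm c=\bm e_1$.
\end{itemize}
On $Q$ we have $\|\bx_1\|_\infty\le1$ and, by orthogonality, $\|\bx_2\|_1=N^{-2}\sum_a\ip{\by_a}{\bz}^2\le1$. For $i\ge3$, all coordinates of $\bx_i$ vanish except the first, which equals
\[
z_1^{\,i-2}\,N^{-2}\sum_a\epsilon_a\ip{\by_a}{\bz}^2.
\]
Thus $\|\bx_i\|_Q\le1$ for all $i$, and $f(\by_a)=\epsilon_a$. The class shatters $N>\min(m,d)/2$ points with margin $1$, and Lemma~\ref{lem:shatter} gives the claim. \qed

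\end{document}
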